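# Stable cross-attention cannot replace product-measure attention in operator learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a transformer that learns an operator must see the query before it encodes the input function. Most operator transformers encode the input once and answer queries by cross-attention. Function graph transformers can instead apply self-attention to the product of an input graph measure and a query measure. We prove a sharp separation between these designs. Two product-measure attention layers of logarithmic width compute the peak response of an $m$-tap matched filter from $N$ input tokens. An encoder followed by a cross-attention decoder needs essentially one latent token for every possible query, that is, $N^{m-1-o(1)}$ tokens. With polynomially fewer, its prediction on white-noise inputs is asymptotically independent of the answer. The encoder may have any architecture and may be lossless, and the decoder may be deep and adaptive. The only restriction is stability: depth, width, magnitudes and Lipschitz constants are $N^{o(1)}$. Small powers of $N$ are allowed at a cost in the exponent. When inputs and queries may all attend to one another, we show that a family of $N-1$ queries requires $N^{2-2/m\pm o(1)}$ tokens. As $m$ grows, this approaches the size of the product measure itself.

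## 1 Introduction

This paper concerns the order in which a transformer receives an input function and the point at which the output is wanted. In the framework of Furuya, Mis, Dokmanić, de Hoop and Lassas [1], a function $h$ enters through its empirical graph measure
$$\mathbf M_N(h)=\frac1N\sum_{j=1}^N\delta_{(x_j,h(x_j))}.$$
To evaluate an operator $A$ at a query $z$, they apply self-attention to the product measure $\mathbf M_N(h)\otimes\delta_{(z,0)}$. Every input token then knows the query, and $K$ queries cost $O(KN^2)$ operations.

The usual alternative is cheaper. An encoder computes latent tokens $e_1(h),\dots,e_T(h)$ once. A query state $u$ then reads them through layers such as
$$u\longmapsto u+W\sum_{t=1}^T\frac{\exp\langle \mathsf Qu,\mathsf Ke_t\rangle}{\sum_{t'}\exp\langle \mathsf Qu,\mathsf Ke_{t'}\rangle}\,\mathsf Ve_t. \tag{1}$$
It is shown in [1] that (1) is product-measure attention with block-constrained weights. The authors point out that their results do not automatically carry over to the constrained class. This leaves a basic design question: can a sufficiently strong encoder, with somewhat more tokens and a deeper decoder, make up for not seeing the query?

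We show that a stable one cannot. For a simple operator, the best available strategy is to tabulate the answers to all queries. The cause is not compression, since the lower bound exceeds the dimension of the input by an arbitrarily large power.

**Prior work.** Cross-attention decoding is used in Perceiver IO, OFormer, Universal Physics Transformers and CViT [2–5]. Universality is known for transformers on measures and on functions [1, 6, 7], and for variants with cross-attention [8, 9]. These theorems do not compare the cost of the two designs.

Lower bounds for encoder–decoder models typically use a linear decoder [10], a latent space of small dimension [11], or a tokenizer that identifies different inputs [12]. None of these arguments applies to a lossless latent space with a nonlinear decoder. For sequence models, Sanford, Hsu and Telgarsky [13] proved that one attention layer cannot efficiently detect matching triples, and conjectured the same for several layers. Chen, Peng and Wu [14] obtained lower bounds for causal transformers of constant depth. Our Theorem 1 permits an arbitrary stable encoder. Theorem 2 concerns multilayer bidirectional attention and a real-valued relative of triple detection.

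An encoder with a query decoder is also a static data structure. Polynomial trade-offs are known in restricted models, such as the semigroup model [15]. In the general cell-probe model, the best query lower bounds that we know of for explicit problems are logarithmic; see [16]. Our restriction is Lipschitz stability, which permits cancellation, nonlinearity and adaptive reads.

The plan of our proof comes from Rossman's lower bound for clique [17]: plant a structure, and show that no intermediate quantity is sensitive to all of its parts. His argument uses the switching lemma for Boolean circuits. We replace it by two analytic estimates, Lemmas 4 and 7. The first is a Lipschitz counterpart of sensitivity bounds for Boolean functions [18, 19]. The final step uses size-bias coupling, as in Poisson approximation [20].

### Our contributions

**1. A small product-measure transformer.** Two attention layers of logarithmic width compute the peak response of a matched filter whose $m$ taps are specified by the query (Proposition 1).

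**2. Cross-attention needs a table.** For every set of $K$ such queries, a stable encoder–decoder model needs $KN^{-o(1)}$ latent tokens to do better than a constant (Theorem 1). With $K$ tokens it succeeds.

**3. Joint attention needs nearly the product.** Allowing inputs and queries to attend to one another does not remove the obstruction. For $N-1$ queries answered together, the token threshold has exponent exactly $2-2/m$ (Theorem 2 and Proposition 2).

## 2 Rough inputs and the matched-filter operator

Fix integers $d\ge1$ and $m\ge2$. Let $n>m$ be prime, let $G=(n^{-1}\mathbb Z/\mathbb Z)^d$ be the uniform grid on the torus, and put $N=n^d$. Limits are taken as $n\to\infty$, and constants may depend on $d$ and $m$.

An input is a vector $h\in\mathbb R^G$, viewed as a piecewise constant function with tokens $(x,h(x))$. We write $|\cdot|$ for the unnormalized Euclidean norm. A *random input* has independent standard Gaussian entries. Up to scaling, it is white noise averaged over the grid cells.

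A *query* is a tuple $z=(z_1,\dots,z_m)$ of distinct points of $G$ with $z_1=0$. The set $\mathcal Q_m$ of all queries has $(1+o(1))N^{m-1}$ elements.

**Definition 1.** The *matched-filter operator* is
$$A(h)(z)=c_N\Big(\max_{x\in G}S_zh(x)-b_N\Big),\qquad S_zh(x)=\sum_{i=1}^m h(x+z_i).$$
Here $c_N=\sqrt{(2/m)\log N}$, and $b_N$ is defined by $\mathbb P(S>b_N)=1/N$ for $S\sim\mathcal N(0,m)$.

Thus $A(h)(z)$ measures how strongly the pattern $z$ occurs anywhere in $h$. The operator is well conditioned: $h\mapsto A(h)(z)$ is convex and $\sqrt{2\log N}$-Lipschitz.

For each $n$, fix a nonempty set $\mathcal Q\subset\mathcal Q_m$ of $K$ queries. Expectations refer to a random input $h$ and an independent uniform $z\in\mathcal Q$. We abbreviate $A(h)(z)$ to $A$, and a prediction $F(h,z)$ to $F$.

**Definition 2.** A sequence of predictions is *uninformative* if, for every $s\in\mathbb R$ and every bounded Lipschitz function $\varphi$,
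$$\mathbb E\big[\mathbf 1_{\{A\le s\}}\varphi(F)\big]-e^{-e^{-s}}\,\mathbb E\varphi(F)\longrightarrow0. \tag{2}$$

This says that the prediction and the answer are asymptotically independent. The following lemma is proved in Appendix A.

**Lemma 1.** *The variable $A$ converges in law to the standard Gumbel distribution, $A^2$ is uniformly integrable, and $\operatorname{Var}A\to\pi^2/6$. If $F$ is uninformative, then*
$$\liminf\frac{\mathbb E|F-A|^2}{\operatorname{Var}A}\ge1.$$

## 3 Stable transformers

We prove the lower bounds for a layer more general than (1). An *attention update* consists of a probability vector $(\pi_t)_{t\le T}$, scalar scores $a_t$, vector values $v_t$ and a map $f$. It acts on a receiving state $u$ and source states $e=(e_t)$ by
$$U(u;e)=f\Big(u,\sum_t p_t\,v_t(u,e_t)\Big),\qquad p_t=\frac{\pi_t\exp a_t(u,e_t)}{Z},\qquad Z=\sum_t\pi_t\exp a_t(u,e_t). \tag{3}$$
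States and values lie in $\mathbb R^D$. The states of each layer may be restricted to a set that the updates respect.

The vector $\pi$ is unrestricted, so it accounts for arbitrary masks and positional biases. Taking $a_t=0$ gives kernel integration and unnormalized linear attention. Several heads are executed as consecutive updates.

**Definition 3.** An *encoder–decoder model* with $T$ latent tokens consists of maps $e_t:\mathbb R^G\to\mathbb R^D$ that do not depend on the query, and a decoder
$$u_l=U_l\big(u_{l-1};e(h)\big),\qquad l=1,\dots,L.$$
The initial state $u_0$ and all ingredients of the updates are independent of $h$, but may depend on $z$ in any way. The prediction is the first coordinate of $u_L$.

**Definition 4.** A *token network* with $T$ tokens has initial states $u_0^t(h)$, each depending on at most one entry of $h$, and updates
$$u_l^t=U_l^t\big(u_{l-1}^t;(u_{l-1}^{t'})_{t'\le T}\big),\qquad l=1,\dots,L.$$
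All ingredients may depend on the set $\mathcal Q$. Each query $z$ is assigned a token $t(z)$, and its prediction is the first coordinate of $u_L^{t(z)}$.

A token network answers all queries in one pass. Its tokens may be input samples, queries or additional workspace.

**Definition 5.** Let $\Lambda\ge2$. A model of either kind is *$\Lambda$-stable* if the following hold.

- **(S1)** $L,D\le\Lambda$, and all states, scores and values have norm at most $\Lambda$.
- **(S2)** The maps $a_t,v_t,f$ are $\Lambda$-Lipschitz in each argument.
- **(S3)** Each individual state, including each latent token, is a $\Lambda$-Lipschitz function of $h$.
- **(S4)** The map from the states at any layer to a prediction is $\Lambda$-Lipschitz. In a decoder, the latent tokens are held fixed. In a token network, distances are measured by the maximum over tokens.

The encoder in Definition 3 is subject only to (S1) and (S3). Its architecture and running time are unrestricted. Since $\|h\|_\infty\le|h|$, condition (S3) is weaker than Lipschitz continuity in the supremum norm. It also follows from a Euclidean Lipschitz bound on the whole encoder, as for a Fourier neural operator with bounded multipliers.

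Standard transformers satisfy these conditions; see Appendix C.

**Lemma 2.** *Consider a softmax transformer with $L_0$ blocks, two-layer MLPs with a fixed Lipschitz activation, and input values clipped to $[-B,B]$, where $B\ge2$. Suppose that its widths, number of heads, weight operator norms, bias norms and positional feature norms are at most $B$. Then it is $B^{CL_0^2}$-stable, with $C$ independent of the number of tokens.*

## 4 Approximation by product-measure attention

**Proposition 1.** *Let $0<\varepsilon<1$. There is a transformer acting on $\mathbf M_N(h)\otimes\delta_{(z,0)}$ such that*
$$|F(h,z)-A(h)(z)|\le\varepsilon\qquad\text{for all }z\in\mathcal Q_m\text{ and }\|h\|_\infty\le\log N.$$
*It has sinusoidal positional features, two softmax self-attention layers with at most $m$ heads each, embedding dimension $O(\log N)$, and weights of size $O(\varepsilon^{-1}\log^2N)$.*

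The first layer computes $S_zh(x)$ at token $x$, and the second takes the maximum; see Appendix E. With $\varepsilon=1/\log N$ and clipped inputs, the mean-square error tends to zero. This transformer obeys the bounds of Lemma 2 with $B=(\log N)^{O(1)}$, so it meets the restrictions imposed on its competitors.

## 5 Inexpressibility results for cross-attention

### 5.1 Encoder–decoder models

**Theorem 1.** *Fix $\alpha,\delta>0$. A sequence of $N^\alpha$-stable encoder–decoder models with $T$ latent tokens is uninformative in each of the following cases.*

*(i) The set $\mathcal Q$ is any set of $K$ queries, $40\alpha<1/m$, and*
$$T\le K\,N^{-40m\alpha-\delta}.$$

*(ii) We have $\mathcal Q=\mathcal Q_m$ and, for some integer $1\le k\le m-1$ with $40\alpha<1-k/m$,*
$$T\le N^{(k+1)(1-1/m-40\alpha)-\delta}.$$

For $N^{o(1)}$-stable models, part (i) requires $KN^{-o(1)}$ latent tokens. With three taps and all queries, this is $N^{2-o(1)}$ tokens for an input consisting of $N$ numbers. With four or more taps, a single dense cross-attention layer already costs more per query than the whole product-measure transformer.

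Part (ii) allows a power of $N$ that does not depend on $m$. Take $k=\lfloor m/2\rfloor$ and $m\ge6$. Then even $N^{1/100}$-stable models need more than $N^{m/4}$ latent tokens. Hence no polynomial token overhead, with exponent independent of the query dimension, lets stable cross-attention simulate two layers of product-measure attention.

The proof is in Appendix D. We raise $m$ entries of $h$ to create a new peak for the query $z$. If only some of them are raised, the decoder does not react, because the noise already contains polynomially many equally good partial matches. Moreover, no latent token reacts to all $m$ entries: each token is sensitive to few entries, and there are too few tokens to cover the queries. Finally, a softmax average cannot combine these partial reactions into a reaction to the whole peak. The answer therefore changes while the prediction does not.

### 5.2 Attention among inputs and queries

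Four block-constrained modules are identified in [1]: self-attention among inputs, self-attention among queries, and cross-attention in each direction. Any composition of these, with MLPs acting separately on inputs and queries, is a token network with $N+K$ tokens. Its input tokens may see all the queries, so Theorem 1 does not cover it.

Consider the filters with equally spaced taps,
$$\mathcal Q_{\rm lin}=\{(0,w,2w,\dots,(m-1)w):w\in G\setminus\{0\}\}.$$
Here $K=N-1$, and the output is a function of $w$ on the input grid.

**Theorem 2.** *Let $\mathcal Q=\mathcal Q_{\rm lin}$ and fix $\alpha,\delta>0$. A sequence of $N^\alpha$-stable token networks is uninformative if*
$$T\le N^{2-2/m-80\alpha-\delta}.$$

For $m\ge3$ and $\alpha<1/240$, this excludes every $N^\alpha$-stable composition of the four modules. It also excludes such transformers acting only on the $N$ graph tokens. The proof is in Appendix D.

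Both thresholds are attained, as we show in Appendix E.

**Proposition 2.** *There are $(\log N)^{O(1)}$-stable models with $\mathbb E|F-A|^2\to0$ of the following kinds:*

*(i) for any $\mathcal Q$, an encoder–decoder model with $K$ latent tokens;*

*(ii) for $\mathcal Q_{\rm lin}$ and any $\delta>0$, a token network with $O(N^{2-2/m+\delta})$ tokens.*

## 6 Conclusions

Encoding a function before seeing the query can be very expensive, even when the encoding loses no information. For the matched-filter operator, a stable cross-attention decoder requires an essentially complete table of answers. A stable transformer on the combined inputs and queries requires nearly as many tokens as the product measure when $m$ is large. The product construction of [1] thus provides a capability that its block-constrained forms lack.

The results have limitations. They assume stability, so they do not settle the unrestricted conjecture of [13] or give general cell-probe bounds. The constants $40$ and $80$ have not been optimized. The statements are asymptotic and concern white-noise inputs, and they do not show that the gap occurs on a particular smooth PDE benchmark.

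## A Basic notions and proof of Lemma 1

### A.1 Planting a peak

Fix $s\in\mathbb R$, and put $b=b_N+s/c_N$ and $\lambda=N\,\mathbb P(S>b)$. Mills' ratio gives $b_N\sim mc_N$ and $\lambda\to e^{-s}$.

Let $X$ be uniform on $G$. Let $Y\in\mathbb R^m$ be a standard Gaussian vector conditioned on $\sum_iY_i>b$. Take $h,z,X,Y$ independent, and set $P_i=X+z_i$. For $J\subset[m]$, let $h_J$ be obtained from $h$ by replacing $h(P_i)$ with $Y_i$ for each $i\in J$. Thus $h_\emptyset=h$. We write $h_*=h_{[m]}$.

The sum of a standard Gaussian vector is independent of its projection orthogonal to $(1,\dots,1)$. The overshoot $\sum_iY_i-b$ is tight. Hence
$$Y_i=b/m+O_{\mathbb P}(1). \tag{4}$$
In particular, the event $\Xi=\{Y_i\ge b/m-\sqrt b\text{ for all }i\}$ has probability tending to one.

A standard Gaussian exceeds $b/m-\sqrt b$ with probability at most $N^{-1/m+o(1)}$. Integrate out the coordinates outside $J$. The law of $(Y_i)_{i\in J}$, restricted to $\Xi$, then has density at most
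$$\frac N\lambda\,N^{-(m-|J|)/m+o(1)}=N^{|J|/m+o(1)} \tag{5}$$
with respect to the standard Gaussian measure.

**Lemma 3.** *Suppose that, for every fixed $s$, $F(h_*,z)-F(h,z)\to0$ in probability. Then $F$ is uninformative.*

*Proof.* Let $W(h)=\#\{x:S_zh(x)>b\}$, so that $\{W=0\}=\{A\le s\}$. Conditioning separately on each event $S_zh(x)>b$ gives, for bounded measurable $\Psi$,
$$\mathbb E[W(h)\Psi(h,z)]=\lambda\,\mathbb E\Psi(h_*,z). \tag{6}$$

We claim that $W(h_*)=W(h)+1$ with probability tending to one. Call $\{x+z_1,\dots,x+z_m\}$ the stencil at $x$. At most $m^2$ stencils meet the stencil at $X$, and no other sum changes under planting. With probability at least $1-m^2\lambda/N$, none of these stencils has sum above $b$ in $h$.

After planting, the stencil at $X$ has sum above $b$. Every other stencil contains at most $m-1$ planted points. Indeed, a nonempty set invariant under a nonzero translation of $G$ has at least $n>m$ elements. By (4), the other affected sums are at most $(m-1)b/m+O_{\mathbb P}(1)$. This proves the claim.

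Put $\mu_j=\mathbb E[\mathbf 1_{\{W=j\}}\varphi(F)]$. Apply (6) with $\Psi=\mathbf 1_{\{W=j+1\}}\varphi(F)$. The claim and the hypothesis give
$$(j+1)\mu_{j+1}=\lambda\mu_j+o(1).$$
Thus $\mu_j=\mu_0\lambda^j/j!+o(1)$ for every fixed $j$. Since $\mathbb EW=\lambda$, we also have $\sum_{j\ge r}|\mu_j|\le\|\varphi\|_\infty\lambda/r$. Summing over $j$ gives $\mathbb E\varphi(F)=e^\lambda\mu_0+o(1)$, which is (2). ∎

### A.2 Proof of Lemma 1

Lemma 3 with constant $F$ gives the Gumbel limit. Shifting the Gaussian density shows that
$$N\,\mathbb P(S>b_N+t)\le e^{-b_Nt/m}\quad(t\ge0),\qquad N\,\mathbb P(S>b_N-t)\ge e^{b_Nt/(2m)}\quad(0\le t\le b_N).$$
A greedy choice gives at least $N/m^2$ disjoint stencils, whose sums are independent. Therefore, for large $N$,
$$\mathbb P(A>s)\le e^{-s/2}\quad(s\ge0),\qquad \mathbb P(A\le-s)\le\exp(-e^{s/3}/m^2)\quad(0\le s\le c_Nb_N).$$
The remaining event $A<-c_Nb_N$ has probability at most $2^{-N/m^2}$, while $\mathbb EA^4\le(\log N)^{O(1)}$. Hence $A^2$ is uniformly integrable, and the variance converges to the Gumbel variance $\pi^2/6$.

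Let $F$ be uninformative. Along any subsequence with bounded mean-square error, the pair $(A,F)$ is tight. By (2), every limit $(A_\infty,F_\infty)$ has independent coordinates, so $\mathbb E|F_\infty-A_\infty|^2\ge\pi^2/6$. Fatou's lemma completes the proof. ∎

## B Sensitivity of Lipschitz maps

Call a Lipschitz map $R$ from $\mathbb R^G$ to a Euclidean space *$M$-regular* if
$$|R|\le M\qquad\text{and}\qquad\sum_{x\in G}|\partial_xR|^2\le M^2\quad\text{almost everywhere}.$$
Such a map is $M$-Lipschitz.

Let $h'$ be an independent copy of $h$. Let $h^{(x)}$ be $h$ with its entry at $x$ replaced by $h'(x)$, and define
$$\sigma_\theta=\#\{x\in G:|R(h^{(x)})-R(h)|>\theta\}.$$
The Poincaré inequality bounds the mean of $\sigma_\theta$. We need a tail bound.

**Lemma 4.** *If $R$ is $M$-regular, $0<\theta\le M$, and $r\ge1$ is an integer, then*
$$\mathbb P\big(\sigma_\theta\ge3000\,(M/\theta)^4r^2\big)<2^{-r}.$$

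*Proof.* We work on the Gaussian space of pairs $(h,h')$. Let $\tau_x$ exchange $h(x)$ and $h'(x)$, and write $\Delta_xg=g\circ\tau_x-g$. Then $\Delta_xR=R(h^{(x)})-R(h)$.

The maps $\tau_x$ are reflections in mutually orthogonal directions. Apply the one-dimensional Gaussian Poincaré inequality in each of them. For every Lipschitz vector-valued $g$, this gives
$$\sum_x\mathbb E|\Delta_xg|^2\le4\,\mathbb E\|\nabla g\|_{\rm HS}^2. \tag{7}$$

Suppose that $E=\{\sigma_\theta\ge\kappa\}$ has probability at least $2^{-r}$. Put $\rho=\theta/(4M)$ and
$$E_j=\{\operatorname{dist}(\cdot,E)\le j\rho/r\},\qquad 0\le j\le r.$$
Since $\mathbb P(E_r)\le1$, there is $j<r$ with $\mathbb P(E_{j+1})\le2\mathbb P(E_j)$. Each $\Delta_xR$ is $2M$-Lipschitz, so $\sigma_{\theta/2}\ge\kappa$ everywhere on $E_j$.

Choose an $(r/\rho)$-Lipschitz cutoff $\chi$ with values in $[0,1]$, equal to one on $E_j$ and to zero outside $E_{j+1}$. We have
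$$\chi\,\Delta_xR=\Delta_x(\chi R)-(R\circ\tau_x)\,\Delta_x\chi.$$
The gradients of $\chi R$ and $\chi$ vanish almost everywhere outside $E_{j+1}$. Applying (7) to both functions gives
$$\frac\theta2\sqrt{\kappa\,\mathbb P(E_j)}\le\Big(\sum_x\mathbb E\,\chi^2|\Delta_xR|^2\Big)^{1/2}\le2M\Big(1+\frac{2r}\rho\Big)\sqrt{\mathbb P(E_{j+1})}\le\frac{18M^2r}{\theta}\sqrt{2\,\mathbb P(E_j)}.$$
Thus $\kappa\le2592\,(M/\theta)^4r^2$. ∎

From now on, set
$$M=8\Lambda^4,\qquad\theta=\frac1{\Lambda^6\log N}. \tag{8}$$
Use Lemma 4 with $r=\lceil\log^2N\rceil$, together with $\sigma_\theta\le N$. Uniformly over $M$-regular maps,
$$\mathbb E\,\sigma_\theta^{\,j}\le\Lambda^{40j}N^{o(1)},\qquad1\le j\le m. \tag{9}$$

The inputs $h_J$ form the vertices of an $m$-dimensional cube. Call the edge $(J,i)$ *long for $R$* if $|R(h_J)-R(h_{J\triangle\{i\}})|>\theta$, and *short* otherwise. For $I\subset[m]$, let $q_I$ be the largest probability of any single value of $(P_i)_{i\in I}$.

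**Lemma 5.** *Let $R$ be $M$-regular, and let $I,J\subset[m]$ with $I\ne\emptyset$. Then*
$$\mathbb P\big(\Xi\text{ holds and }(J,i)\text{ is long for all }i\in I\big)\le q_I\,\Lambda^{40|I|}N^{|I\cup J|/m+o(1)}.$$
*If $|I|=1$, then $q_I=1/N$, and $R$ may depend on $z$.*

*Proof.* These edges involve only the $Y_i$ with $i\in I\cup J$. By (5), we may replace those variables by independent standard Gaussians at the cost of a factor $N^{|I\cup J|/m+o(1)}$.

After this replacement, condition on $X$ and $z$. The vector $h_J$ is standard Gaussian, and its neighbours are obtained by independently resampling the entries $P_i$. Summing over the possible values of $(P_i)_{i\in I}$ bounds the probability by $q_I\,\mathbb E\sigma_\theta^{|I|}$. Now use (9).

If $I=\{i\}$, then $P_i$ is uniform conditionally on $z$, so the argument applies to each $z$ separately. ∎

## C Auxiliary results on attention

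### C.1 The record of a token

To an evaluation of (3), associate the vector
$$\mathbf r=\big(\log Z,\ (\sqrt{p_t})_t,\ (\sqrt{p_t}\,v_t)_t\big).$$
The *record* of a receiving token is the concatenation of its states $u_0,\dots,u_L$ and the vectors $\mathbf r$ of its $L$ updates, regarded as a function of $h$. The square roots make the following bound independent of $T$.

**Lemma 6.** *In a $\Lambda$-stable model, every latent token and every record is $M$-regular.*

*Proof.* By (S1) and (S3), the squared Hilbert–Schmidt norm of the gradient of a state is at most $D\Lambda^2\le\Lambda^3$. This settles the claim for latent tokens.

Scores and values are $2\Lambda^2$-Lipschitz functions of $h$. Moreover,
$$\nabla\log Z=\sum_tp_t\nabla a_t,\qquad\nabla\sqrt{p_t}=\tfrac12\sqrt{p_t}\,(\nabla a_t-\nabla\log Z).$$
The three parts of $\mathbf r$ therefore have squared gradient norms at most $4\Lambda^4$, $4\Lambda^4$ and $2(4\Lambda^6+4\Lambda^5)$, respectively.

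Summing over layers, the record has squared gradient norm at most $50\Lambda^7$ and squared norm at most $8\Lambda^3$. Both are below $M^2$. ∎

### C.2 Mixing evaluations of an attention layer

Suppose that several evaluations of a layer have nearly the same vector $\mathbf r$. The next lemma lets every source token copy a different one of these evaluations, with little effect on the output.

**Lemma 7.** *Fix $\pi$ and a finite index set $\mathcal J$ with a distinguished element $0$. For $J\in\mathcal J\cup\{*\}$, let $(a_t^J,v_t^J)_t$ be scores and values with $|v_t^J|\le\Lambda$. Let $0<\varepsilon\le1$, and suppose that*

1. *$|\mathbf r^J-\mathbf r^0|\le\varepsilon$ for every $J\in\mathcal J$;*
2. *for every $t$ there is $J(t)\in\mathcal J$ with $|a_t^*-a_t^{J(t)}|\le\varepsilon$ and $|v_t^*-v_t^{J(t)}|\le\varepsilon$.*

*Then*
$$\Big|\sum_tp_t^*v_t^*-\sum_tp_t^0v_t^0\Big|\le36\,|\mathcal J|\,\Lambda^2\varepsilon.$$

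*Proof.* Put $\bar v=(1,v)$, so that $|\bar v|\le2\Lambda$, and let $\omega_t=\pi_t\exp(a_t^*)/Z^0$. For $J=J(t)$, we have $\omega_t=p_t^Je^{\xi}$ with $|\xi|\le2\varepsilon$. Since $e^{2\varepsilon}-1\le7\varepsilon$,
$$|\omega_t\bar v_t^*-p_t^J\bar v_t^J|\le15\Lambda\varepsilon\,p_t^J.$$
For every $J\in\mathcal J$, Cauchy–Schwarz and the first hypothesis give
$$\sum_t|p_t^J\bar v_t^J-p_t^0\bar v_t^0|\le\sum_t\sqrt{p_t^J}\,\Big|\sqrt{p_t^J}\,\bar v_t^J-\sqrt{p_t^0}\,\bar v_t^0\Big|+2\Lambda\sum_t\Big|\sqrt{p_t^J}-\sqrt{p_t^0}\Big|\sqrt{p_t^0}\le3\Lambda\varepsilon.$$
Grouping the tokens according to $J(t)$, we obtain
$$\Big|\sum_t\omega_t\bar v_t^*-\sum_tp_t^0\bar v_t^0\Big|\le\eta:=18\,|\mathcal J|\,\Lambda\varepsilon.$$
Let $\omega=\sum_t\omega_t$. The first coordinate gives $|\omega-1|\le\eta$. The remaining coordinates give $|\omega\sum_tp_t^*v_t^*-\sum_tp_t^0v_t^0|\le\eta$. Hence the difference in the statement is at most $(1+\Lambda)\eta$. ∎

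### C.3 Proof of Lemma 2

Attention returns a convex combination of its values. By induction, states after $l$ blocks therefore have norm at most $B^{C(l+1)}$, and we restrict the states to balls of these radii. On these balls, scores and values have size and Lipschitz constant at most $B^{CL_0}$.

Differentiating the softmax shows that its output changes by at most
$$\max_t|v_t-v_t'|+2\max_t|v_t|\,\max_t|a_t-a_t'|. \tag{10}$$
Thus each block is $B^{CL_0}$-Lipschitz in the maximum norm over tokens. To write a block in the form (3), execute its heads consecutively and add their outputs to an accumulator. The heads read only the input of the block, so their Lipschitz constants add.

Composing at most $L_0$ blocks and using $\|h\|_\infty\le|h|$ gives (S1)–(S4), after increasing $C$. ∎

## D Proofs in Section 5

Take $\Lambda=N^\alpha$, fix $s$, and use the planting of Appendix A. By Lemma 3, it suffices to prove that, with probability tending to one,
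$$|F(h_*,z)-F(h,z)|\le C_m\Lambda^6\theta=\frac{C_m}{\log N}. \tag{11}$$

### D.1 Proof of Theorem 1

In case (i), put $k=m-1$. In both cases, let $\mathcal J=\{J\subset[m]:|J|\le k\}$.

**Step 1: Each latent token sees at most $k$ planted entries.** Let $|J|=j>k$. By Lemmas 5 and 6, the probability that $\Xi$ holds and some $e_t$ has all edges $(J,i)$, $i\in J$, long is at most
$$T\,q_J\,\Lambda^{40j}N^{j/m+o(1)}. \tag{12}$$

In case (i), we have $j=m$. The tuple $(P_i)$ determines $X$ and $z$, so $q_J=1/(NK)$. In case (ii), this tuple is uniform over distinct $m$-tuples, so $q_J=(1+o(1))N^{-j}$. Here we also have $1-1/m-40\alpha>0$, so the worst case is $j=k+1$. In both cases, (12) is at most $N^{-\delta+o(1)}$.

Thus, with probability tending to one, every $t$ and every $J$ with $|J|>k$ admit a short edge $(J,i)$ with $i\in J$. Starting from $[m]$ and following such edges, we find $J(t)\in\mathcal J$ with
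$$|e_t(h_*)-e_t(h_{J(t)})|\le m\theta. \tag{13}$$

**Step 2: The decoder does not see partial plantings.** Let $R_z$ be the record of the decoder. For $i\in J\in\mathcal J$, Lemma 5 bounds the probability that $\Xi$ holds and $(J,i)$ is long for $R_z$ by
$$N^{k/m-1+40\alpha+o(1)}\longrightarrow0.$$
Hence, with probability tending to one,
$$|R_z(h_J)-R_z(h)|\le m\theta\qquad\text{for all }J\in\mathcal J. \tag{14}$$

**Step 3: The decoder does not see the full planting.** Assume (13) and (14), and fix a layer $l$. For $J\in\mathcal J$, let $a_t^J,v_t^J$ be the scores and values of this layer on input $h_J$. The distinguished element is $J=\emptyset$. Define
$$a_t^*=a_t\big(u_{l-1}(h),e_t(h_*)\big),\qquad v_t^*=v_t\big(u_{l-1}(h),e_t(h_*)\big).$$
By (S2), the hypotheses of Lemma 7 hold with $\varepsilon=2m\Lambda\theta$, which is at most one for large $N$. Applying $f$ gives
$$\big|U_l\big(u_{l-1}(h);e(h_*)\big)-u_l(h)\big|\le C_m\Lambda^4\theta.$$

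Let $\Phi_l$ map the state at layer $l$ to the prediction, with the latent tokens fixed at $e(h_*)$. By (S4),
$$|\Phi_{l-1}(u_{l-1}(h))-\Phi_l(u_l(h))|\le C_m\Lambda^5\theta.$$
Since $\Phi_0(u_0)=F(h_*,z)$ and $\Phi_L(u_L(h))=F(h,z)$, summing over $l\le L\le\Lambda$ proves (11). ∎

### D.2 Proof of Theorem 2

Let $R_t$ be the record of token $t$. It does not depend on the randomly selected query. Write $h_i=h_{\{i\}}$ and $h_{ij}=h_{\{i,j\}}$.

**Step 1: Each token sees at most one planted entry.** Let $i\ne j$. Since $n>m$ is prime, the pair $(P_i,P_j)$ determines $X$ and $w$. Thus $q_{\{i,j\}}=1/(N(N-1))$.

Apply Lemma 5 with $I=\{i,j\}$ and each $J\subset I$. The probability that $\Xi$ holds and some record has two adjacent long edges on some square $h,h_i,h_{ij},h_j$ is at most
$$T\,N^{-2+2/m+80\alpha+o(1)}\longrightarrow0.$$
Assume from now on that there are no such pairs of edges.

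Choose $\iota=\iota(t)$ to maximize $|R_t(h_\iota)-R_t(h)|$. We claim that
$$|R_t(h_{\iota j})-R_t(h_\iota)|\le3\theta\qquad\text{for every }j\in[m]. \tag{15}$$
Suppose that $j\ne\iota$ and that this edge is long. Its two neighbours on the square, from $h$ to $h_\iota$ and from $h_j$ to $h_{\iota j}$, are then short. By maximality, the edge from $h$ to $h_j$ is also short. The triangle inequality proves (15).

**Step 2: An approximate trajectory.** Define $\tilde u_l^t=u_l^t(h_{\iota(t)})$. An initial state reads at most one entry of the input, so $u_0^t(h_*)=u_0^t(h_{\iota(t)j})$ for some $j$. By (15),
$$|u_0^t(h_*)-\tilde u_0^t|\le3\theta.$$

Fix a receiver $t$ and a layer $l$. We apply Lemma 7 to the evaluations of $U_l^t$ on the inputs $h_{\iota(t)j}$, $j\in[m]$, with $h_{\iota(t)}$ distinguished. The starred evaluation uses the states $\tilde u_{l-1}$.

The first hypothesis follows from (15). For a source $t'$, choose the input $h_{\iota(t)\iota(t')}$. By (15), applied to both $t$ and $t'$, the receiving and source states on this input lie within $3\theta$ of $\tilde u_{l-1}^t$ and $\tilde u_{l-1}^{t'}$. Thus both hypotheses hold with $\varepsilon=6\Lambda\theta$, and
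$$\max_t\big|U_l^t(\tilde u_{l-1}^t;\tilde u_{l-1})-\tilde u_l^t\big|\le C_m\Lambda^4\theta.$$
Telescoping with (S4), as in the previous proof, gives
$$|F(h_*,z)-F(h_{\iota(t(z))},z)|\le C_m\Lambda^6\theta.$$

**Step 3: The output token sees no planted entry.** The hypothesis and $T\ge1$ imply $40\alpha<1-1/m$. Apply Lemma 5 to $R_{t(z)}$ with $I=J=\{i\}$. With probability tending to one,
$$|F(h_i,z)-F(h,z)|\le\theta\qquad\text{for every }i.$$
Together with Step 2, this proves (11). ∎

## E Proofs of the upper bounds

We use the positional features
$$\phi(x)=\big(\cos(2\pi2^rx_a),\sin(2\pi2^rx_a)\big)_{1\le a\le d,\ 0\le r\le\log_2n}.$$
If $x\ne x'$ in $G$, then some $2^r(x_a-x_a')$ has distance at least $1/4$ from $\mathbb Z$. The corresponding cosine is nonpositive. Hence
$$\langle\phi(x),\phi(x')\rangle\le|\phi(x)|^2-1,\qquad|\phi(x)-\phi(x')|^2\ge2. \tag{16}$$
Consider a head with query $\beta\phi(y)$, keys $\phi(x)$ and values $h(x)$. If $\|h\|_\infty\le\log N$, it returns $h(y)$ with error at most $2Ne^{-\beta}\log N$. We call this a *lookup*.

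Clipping a random input at $\pm\log N$ changes $A$ by $o(1)$ in mean square. We therefore assume throughout that the input has been clipped.

### E.1 Proof of Proposition 1

The product token at $x$ carries $1$, $h(x)$ and $\phi(x+z_1),\dots,\phi(x+z_m)$. The last entries are sinusoidal features of the product coordinate $(x,z)$, and they include $\phi(x)$ because $z_1=0$.

The first layer makes $m$ lookups and adds the results. With $\beta=O(\log(N/\varepsilon))$, it produces $\tilde S(x)$ within $\varepsilon/(2c_N)$ of $S_zh(x)$.

The second layer uses scores $\beta'\tilde S(x)$ and values $\tilde S(x)$. The entropy of its weights $p_x$ is at most $\log N$, so
$$\max_x\tilde S(x)-\frac{\log N}{\beta'}\le\sum_xp_x\tilde S(x)\le\max_x\tilde S(x). \tag{17}$$
Take $\beta'=2c_N\log N/\varepsilon$ and apply the affine readout $y\mapsto c_N(y-b_N)$. ∎

### E.2 Proof of Proposition 2

Both constructions use a bounded number of updates. All their maps have polylogarithmic size and Lipschitz constant, so stability follows from (10).

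**Part (i).** For each $z'\in\mathcal Q$, store $A(h)(z')$ together with $\phi(z_1'),\dots,\phi(z_m')$. Use one cross-attention head with scores
$$(m+1)\log N\sum_i\langle\phi(z_i),\phi(z_i')\rangle.$$
By (16), it retrieves the required value with error $o(1)$.

**Part (ii).** We may assume $\delta<2/m$. Partition $G$ into $O(N^{1-1/m+\delta/2})$ buckets, each of size at most $\lceil N^{1/m-\delta/2}\rceil$. Use one token for each grid point, one for each query, and one for each ordered pair of buckets.

A pair token first averages $\phi(x)$ over each of its two buckets, with softmax scores $h(x)\log N$. Say that it *names* $(x,x')$ if the two averages are within $1/2$ of $\phi(x)$ and $\phi(x')$.

By (16), the regions naming different pairs are separated by at least $\sqrt2-1$. Lipschitz extension therefore gives a token-wise map, of polylogarithmic size and Lipschitz constant, with the following outputs.

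- Whenever the token names $(x,x')$, the map returns $c=\phi(x'-x)$ and the $m$ addresses $\phi(x+(i-1)(x'-x))$.
- It returns a flag $\chi\in[0,1]$. The flag is zero if no pair is named, and is one if both distances are at most $1/4$.

The token looks up its $m$ addresses with $\beta=3\log N$ and adds the results to obtain $\tilde S$. The query token for $w$ then attends to the pair tokens, with values
$$y=\tilde S-3m(1-\chi)\log N-2m|c-\phi(w)|^2\log N$$
and scores $y\log^2N$.

A token that does not name a pair with difference $w$ has $y\le-m\log N$. Every other token has $y\le S_zh(x)+O(1/N)$ for the point $x$ that it names. Call $x$ *isolated* if $h(x)$ and $h(x+w)$ each exceed all other entries in their buckets by $2$. If a maximizer of $S_zh$ is isolated, its pair token names it and has $\chi=1$. The entropy bound (17), now over polynomially many tokens, shows that the query token receives $\max_xS_zh(x)+O(1/\log N)$.

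It remains to show that a maximizer is isolated with probability tending to one. Fix $s$. By the conditioning used in (6), the expected number of nonisolated $x$ with $S_zh(x)>b$ is $\lambda$ times the probability that $X$ is not isolated in $h_*$.

With probability tending to one, the planted points lie in distinct buckets. By (4), their values are $(1+o(1))\sqrt{(2/m)\log N}$. The other entries of these buckets are at most $(1+o(1))\sqrt{(2/m-\delta)\log N}$. The expected number therefore tends to zero. Also, the probability that no sum exceeds $b$ tends to $e^{-e^{-s}}$, which vanishes as $s\to-\infty$.

The affine readout thus gives $F-A\to0$ in probability. Finally, clip $F$ to $[-r_N,r_N]$, where $r_N\to\infty$ sufficiently slowly. Uniform integrability of $A^2$ then gives convergence in mean square. ∎
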